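# A short proof of a Laplace–type formula for Legendre and Gegenbauer polynomials

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Potts and Tasche which approximates the weighted Gegenbauer polynomials of order $\alpha\in(0,1)$ and arbitrary degree by cosine functions with an explicit error bound. The Legendre polynomials are the case $\alpha=\frac12$. The error bound is obtained from the differential equation and the normalization by averaging a monotone function. It requires no Bernstein–type inequality from the literature, no estimate of the gamma function, and no subdivision of the range of $\alpha$. Two misprints in the scaling factors are corrected.

*Key words and phrases:* Legendre polynomials, Gegenbauer polynomials, asymptotic formula, error estimate, Sonin function, Liouville–Stekloff method.

AMS *Subject Classifications*: 33C45, 34C10, 41A17.

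## 1 Introduction

In this paper, we simplify the proof of the approximation theorem behind the reconstruction method of Potts and Tasche [8] for sparse Legendre and Gegenbauer expansions. Let $Q_n^{(\alpha)}$ be the weighted and normed Gegenbauer polynomial defined in (2.4) below. For $n\in\mathbb N_0$, $\alpha\in(0,1)$ and $\theta\in(0,\pi)$, Theorem 4.2 of [8] states that

$$\Big|Q_n^{(\alpha)}(\cos\theta)-\lambda_n\cos\big[(n+\alpha)\theta-\tfrac{\alpha\pi}{2}\big]\Big|\le\frac{2\alpha(1-\alpha)}{n+\alpha}\,|\cot\theta|\,,$$

and it gives the factor $\lambda_n$ and an integral representation of the error. Theorem 2.4 of [8] is the Legendre case.

The integral representation follows by variation of constants, that is, by the Liouville–Stekloff method [9, pp. 210–212]. The difficulty lies in the uniform bound $|Q_n^{(\alpha)}|<2$, which is needed to estimate the integral. In [8], this bound is deduced from the Bernstein–type inequality of Lorch [7] and the gamma function inequality of Kershaw [4], with separate arguments for $\alpha<\frac12$, $\alpha=\frac12$ and $\alpha>\frac12$. One could also start from the bounds of Szegő [9, Section 7.33] or of Chow, Gatteschi, and Wong [2], but after normalization these again leave a quotient of gamma functions to be estimated. The bounds for general Jacobi polynomials in [3, 1] have constants that are too large for this purpose.

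We avoid these inequalities by using two Sonin functions. That of the weighted polynomial is largest at the midpoint of the interval, so only a central value has to be bounded. That of the unweighted polynomial is smallest at the midpoint, so the central value is bounded by a weighted mean. This mean is known from the normalization, and the constant 2 follows.

Both Sonin functions and their monotonicity are classical, see [9, Sections 7.3 and 7.33]. The closest earlier work is due to Krasikov. In [5], he bounds Jacobi polynomials with nonnegative parameters by locating a maximum with a Sonin function and integrating another quadratic form in the polynomial and its derivative, which he controls by differential inequalities. In [6], he combines a Sonin function with variation of constants to obtain a different cosine approximation for even degrees. Our contribution is the observation that, for $\alpha\in(0,1)$, the classical Sonin function can itself serve as the form to be integrated, and that this yields the required constant in a few lines. We are not aware of an earlier proof along these lines.

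The paper is organized as follows. Section 2 lists three standard formulas and proves the uniform bound. Section 3 contains the theorem, and Section 4 specializes it to Legendre polynomials.

## 2 Properties of Gegenbauer polynomials

Let $n\in\mathbb N_0$ and $\alpha\in(0,1)$. We use only the following facts from [9, Section 4.7]. The *Gegenbauer polynomial*

$$C_n^{(\alpha)}(x)=\sum_{j=0}^{\lfloor n/2\rfloor}\frac{(-1)^j\,\Gamma(n-j+\alpha)}{\Gamma(\alpha)\,j!\,(n-2j)!}\,(2x)^{n-2j}\tag{2.1}$$

solves the differential equation

$$(1-x^2)\,f''(x)-(2\alpha+1)\,x\,f'(x)+n(n+2\alpha)\,f(x)=0\,,\tag{2.2}$$

and its norm is given by

$$\int_{-1}^1 C_n^{(\alpha)}(x)^2\,(1-x^2)^{\alpha-1/2}\,\mathrm dx=\frac{\pi}{c_n^2}\,,\qquad c_n:=2^{\alpha-1/2}\,\Gamma(\alpha)\sqrt{\frac{(n+\alpha)\,n!}{\Gamma(n+2\alpha)}}\,.\tag{2.3}$$

We put

$$Q_n^{(\alpha)}(x):=c_n\,(1-x^2)^{\alpha/2}\,C_n^{(\alpha)}(x)\quad(x\in[-1,1])\,.\tag{2.4}$$

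This is the function (4.7) of [8], since both are positive multiples of $(1-x^2)^{\alpha/2}\,C_n^{(\alpha)}(x)$ with norm 1 for the Chebyshev weight $\frac1\pi(1-x^2)^{-1/2}$.

For $\theta\in[0,\pi]$, we abbreviate

$$y(\theta):=c_n\,C_n^{(\alpha)}(\cos\theta)\,,\qquad u(\theta):=(\sin\theta)^\alpha\,y(\theta)=Q_n^{(\alpha)}(\cos\theta)\,,$$

and we set $\nu:=n+\alpha$ and $\mu:=n(n+2\alpha)=\nu^2-\alpha^2$. After the substitution $x=\cos\theta$, formulas (2.2) and (2.3) become

$$y''+2\alpha\cot\theta\;y'+\mu\,y=0\quad(\theta\in(0,\pi))\,,\qquad\int_0^\pi y^2\,(\sin\theta)^{2\alpha}\,\mathrm d\theta=\pi\,.\tag{2.5}$$

Differentiating $u$ twice and using (2.5), we get

$$u''+p\,u=0\,,\qquad p(\theta):=\nu^2+\frac{\alpha(1-\alpha)}{(\sin\theta)^2}\quad(\theta\in(0,\pi))\,.\tag{2.6}$$

The functions $u$ and $y$ have the same value and the same derivative at $\frac\pi2$. We define $A\ge0$ by

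$$A^2:=u(\tfrac\pi2)^2+\frac{u'(\frac\pi2)^2}{\nu^2}=y(\tfrac\pi2)^2+\frac{y'(\frac\pi2)^2}{\nu^2}\,.\tag{2.7}$$

**Lemma 2.1** *For all $n\in\mathbb N_0$ and $\alpha\in(0,1)$, we have*

$$|Q_n^{(\alpha)}(\cos\theta)|\le A<2\quad(\theta\in[0,\pi])\,.$$

*Proof.* 1. By (2.6), the function $S:=u^2+(u')^2/p$ satisfies

$$S'=-p'\,(u'/p)^2\,.$$

Since $p$ decreases on $(0,\frac\pi2]$ and increases on $[\frac\pi2,\pi)$, the function $S$ is largest at $\frac\pi2$. From $p>\nu^2$ we obtain $u^2\le S\le S(\frac\pi2)\le A^2$ on $(0,\pi)$. At the endpoints, $u$ vanishes.

2. Let $T:=y^2+(y')^2/\mu$. For $n=0$, where $y$ is constant, all terms containing $(y')^2/\mu$ are to be omitted. By (2.5),

$$T'=-4\alpha\cot\theta\;(y')^2/\mu\,,$$

so $T$ is smallest at $\frac\pi2$. From $\mu<\nu^2$ we obtain $T\ge T(\frac\pi2)\ge A^2$. Again by (2.5),

$$\big[(\sin\theta)^{2\alpha}\,y\,y'\big]'=(\sin\theta)^{2\alpha}\,\big((y')^2-\mu\,y^2\big)\,,$$

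and the expression in square brackets vanishes at $0$ and $\pi$. Hence for $n\geq 1$ the two terms of $T$ have the same integral against $(\sin\theta)^{2\alpha}$, namely $\pi$. As $\alpha<1$, we conclude for every $n\in\mathbb N_0$ that

$$\frac\pi2\,A^2\le\int_0^\pi T\,(\sin\theta)^2\,\mathrm d\theta<\int_0^\pi T\,(\sin\theta)^{2\alpha}\,\mathrm d\theta\le2\pi\,.$$

Thus $A<2$. ■

## 3 Asymptotic formula of Laplace–type

The following result is Theorem 4.2 of [8], with a misprint corrected (see Remark 3.2).

**Theorem 3.1** *Let $n\in\mathbb N_0$ and $\alpha\in(0,1)$, and put*

$$\lambda_n:=\begin{cases}\sqrt{\dfrac{(2m+\alpha)\,\Gamma(2m+1)}{\Gamma(2\alpha+2m)}}\;\dfrac{2^{\alpha-1/2}\,\Gamma(m+\alpha)}{\Gamma(m+1)}&n=2m\,,\\[3ex]\sqrt{\dfrac{\Gamma(2m+2)}{(2m+1+\alpha)\,\Gamma(2\alpha+2m+1)}}\;\dfrac{2^{\alpha+1/2}\,\Gamma(\alpha+m+1)}{\Gamma(m+1)}&n=2m+1\,.\end{cases}$$

*Then the error term $R_n^{(\alpha)}$ in*

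$$Q_n^{(\alpha)}(\cos\theta)=\lambda_n\cos\big[(n+\alpha)\theta-\tfrac{\alpha\pi}2\big]+R_n^{(\alpha)}(\theta)\quad(\theta\in[0,\pi])\tag{3.1}$$

*satisfies*

$$R_n^{(\alpha)}(\tfrac\pi2)=\big(R_n^{(\alpha)}\big)'(\tfrac\pi2)=0\,,\qquad R_n^{(\alpha)}(\pi-\theta)=(-1)^n\,R_n^{(\alpha)}(\theta)\,.\tag{3.2}$$

*For $\theta\in(0,\pi)$, it has the representation*

$$R_n^{(\alpha)}(\theta)=-\frac{\alpha(1-\alpha)}{n+\alpha}\int_{\pi/2}^\theta\frac{\sin[(n+\alpha)(\theta-\tau)]}{(\sin\tau)^2}\,Q_n^{(\alpha)}(\cos\tau)\,\mathrm d\tau\tag{3.3}$$

*and obeys the estimate*

$$|R_n^{(\alpha)}(\theta)|\le\frac{\lambda_n\,\alpha(1-\alpha)}{n+\alpha}\,|\cot\theta|\le\frac{2\alpha(1-\alpha)}{n+\alpha}\,|\cot\theta|\,.\tag{3.4}$$

*Proof.* 1. Write $R:=R_n^{(\alpha)}=u-\lambda_n\cos\varphi$, where

$$\varphi(\theta):=\nu\theta-\tfrac{\alpha\pi}2=\nu\,(\theta-\tfrac\pi2)+\tfrac{n\pi}2\,.$$

The constant and linear terms of (2.1) give

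$$\begin{aligned}u(\tfrac\pi2)&=(-1)^m\,\frac{c_n\,\Gamma(m+\alpha)}{\Gamma(\alpha)\,m!}=(-1)^m\lambda_n\,,& u'(\tfrac\pi2)&=0&&(n=2m)\,,\\ u'(\tfrac\pi2)&=-(-1)^m\,\frac{2c_n\,\Gamma(m+1+\alpha)}{\Gamma(\alpha)\,m!}=-(-1)^m\,\nu\lambda_n\,,& u(\tfrac\pi2)&=0&&(n=2m+1)\,.\end{aligned}$$

Since $\varphi(\frac\pi2)=\frac{n\pi}2$, these are also the value and the derivative of $\lambda_n\cos\varphi$ at $\frac\pi2$. Hence $R(\frac\pi2)=R'(\frac\pi2)=0$, and (2.7) gives $A=\lambda_n$. Under $\theta\mapsto\pi-\theta$, both $u$ and $\cos\varphi$ are multiplied by $(-1)^n$, by (2.1) and by $\varphi(\pi-\theta)=n\pi-\varphi(\theta)$. This proves (3.2).

2. By (2.6), we have $R''+\nu^2R=-\alpha(1-\alpha)\,(\sin\theta)^{-2}\,u$. Integrating the identity

$$\frac{\mathrm d}{\mathrm d\tau}\Big(R'(\tau)\sin[\nu(\theta-\tau)]+\nu R(\tau)\cos[\nu(\theta-\tau)]\Big)=\big(R''(\tau)+\nu^2R(\tau)\big)\sin[\nu(\theta-\tau)]$$

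from $\frac\pi2$ to $\theta$ and using $R(\frac\pi2)=R'(\frac\pi2)=0$, we obtain (3.3).

3. Lemma 2.1 gives $|u|\le\lambda_n<2$. Together with $\int_{\pi/2}^\theta(\sin\tau)^{-2}\,\mathrm d\tau=-\cot\theta$, this turns (3.3) into (3.4). ■

**Remark 3.2** In the preprint version of [8], the formula for $\lambda_{2m}$ and the value $C_{2m}^{(\alpha)}(0)$ in (4.2) contain $\Gamma(m+\frac12)$ in place of $\Gamma(m+\alpha)$. The correction is forced, because the condition $R_{2m}^{(\alpha)}(\frac\pi2)=0$, which is part of the theorem, determines $\lambda_{2m}$ uniquely. For example, $C_0^{(\alpha)}=1$ requires $\lambda_0=c_0$. □

## 4 Specialization to Legendre polynomials

For $\alpha=\frac12$, the polynomial $C_n^{(1/2)}$ is the Legendre polynomial $P_n$, and (2.4) becomes

$$Q_n(x):=Q_n^{(1/2)}(x)=\sqrt{\frac{(2n+1)\pi}2}\,\sqrt[4]{1-x^2}\,P_n(x)\,.$$

We thus recover Theorem 2.4 of [8].

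**Corollary 4.1** *For $n\in\mathbb N_0$, put*

$$\lambda_n:=\begin{cases}\sqrt{\dfrac{(4m+1)\pi}2}\;\dfrac{(2m)!}{2^{2m}\,(m!)^2}&n=2m\,,\\[2.5ex]\sqrt{\dfrac{2\pi}{4m+3}}\;\dfrac{(2m+1)!}{2^{2m}\,(m!)^2}&n=2m+1\,.\end{cases}$$

*Then $R_n(\theta):=Q_n(\cos\theta)-\lambda_n\cos[(n+\frac12)\theta-\frac\pi4]$, $\theta\in[0,\pi]$, satisfies $R_n(\frac\pi2)=R_n'(\frac\pi2)=0$ and $R_n(\pi-\theta)=(-1)^nR_n(\theta)$. For $\theta\in(0,\pi)$, we have*

$$R_n(\theta)=-\frac1{4n+2}\int_{\pi/2}^\theta\frac{\sin[(n+\frac12)(\theta-\tau)]}{(\sin\tau)^2}\,Q_n(\cos\tau)\,\mathrm d\tau\,,\qquad|R_n(\theta)|\le\frac{|\cot\theta|}{2n+1}\,.$$

*Proof.* Set $\alpha=\frac12$ in Theorem 3.1 and use $\Gamma(m+\frac12)=\sqrt\pi\,(2m)!/(2^{2m}\,m!)$. ■

**Remark 4.2** In the preprint version of [8, Theorem 2.4], the square root in $\lambda_{2m+1}$ has numerator $\pi$ instead of $2\pi$. This correction is forced by $R_{2m+1}'(\frac\pi2)=0$. For example, $Q_1(\cos\theta)=\sqrt{3\pi/2}\,\sqrt{\sin\theta}\,\cos\theta$ requires $\lambda_1=\sqrt{2\pi/3}$. The corrected value agrees with the odd case of [8, Theorem 4.2]. □
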